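# On Inference Operators Which Remember a Fixed Number of Observations

Claude

*Autonomous unpublished manuscript*

Inductive inference and mathematical statistics both pass from a growing sample to a law. Lindner **[Li]** proposed to unite them by taking constructively described null sets as hypotheses. He worked this out for the regular $G_\delta$ sets, which are the sets of sequences accepted by finite deterministic automata. These sets are blind to statistical parameters: whether a finite automaton accepts a Bernoulli sequence with probability $0$ depends on its transition graph, and not on the parameter $0<p<1$. Nor can a finite automaton test or estimate $p$ consistently (**[HeCo]**, **[Ko]**). With an external clock it can decide in the limit whether $p>\frac12$ (**[Co]**), but from $n$ tosses it detects only deviations as large as a negative power of $\log n$ (**[BrVe]**). A survey is given in **[BeOrSh]**.

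Finite memory can also mean that only a fixed number of observations is retained. This idea occurs as bounded example memory in inductive inference (**[LaZe]**) and as the register automaton of **[KaFr]**. The selection algorithms of **[MuPa]** and **[GuMc]** store few observations, but use unbounded counters as well. In **[ImLuMoSi]** an estimate is encoded in the choice of the retained observations, whose number grows with the accuracy.

Here we allow a finite automaton to retain $k$ real observations and to compare them, and nothing else. For independent observations with a common continuous distribution, we determine what such an automaton can infer in the limit. For the coin problem and the median we also determine how fast it can do so.

A *source* is a sequence of independent, identically distributed *observations* $(a_t,v_t)\in\{0,1\}\times\mathbb R$ such that the distribution function $H$ of the *value* $v_t$ is continuous. The *label* $a_t$ may depend on $v_t$. We put $p=P(a_t=1)$. A coin accompanied by continuous noise is an example.

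A *$k$-acceptor* is a device with the following properties.

(A1) It has finitely many states and $k$ registers, initially empty. A register is empty or holds the value of an earlier observation. An empty register counts as smaller than every value.

(A2) In each step it reads one observation. It sees its own state, the label, and the order relations among the new value and the contents of the registers.

(A3) From these data a finite table determines the next state. The table also determines whether each register is emptied, receives the new value, or receives the content of some register, possibly its own.

Thus an acceptor has no clock, counters, arithmetic or random generator. The inputs on which a distinguished set of states is visited infinitely often form a *$k$-regular $G_\delta$ set*. For $k=0$ these are the sets of **[Li]**.

For comparison we use a much stronger device. A *$k$-scheme* also has finitely many states and $k$ registers, but its registers hold whole observations. Its decisions in (A3) may be arbitrary measurable functions of the time, the state, the contents of the registers and the new observation.

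For sources as defined above, we prove the following.

(I) From $n$ observations, $k$-acceptors can recognize deviations of $p$ from $\frac12$ of size $n^{-1/2+\Theta(3^{-k})}$. The order $3^{-k}$ is optimal, even for $k$-schemes. The classical exponent $\frac12$ is therefore approached, but never attained, and a clock together with arbitrary arithmetic is worth at most three registers.

(II) The same law holds for the estimation of the median, with the error measured in quantiles.

(III) If speed is disregarded, six registers suffice to reproduce, in distribution, the limit behaviour of every recursive inference operator on labels and ranks.

We begin with (I). The *answer* of an acceptor at time $n$ is a sign $\pm1$ attached to its state. The answer of a scheme may be any measurable function of $n$, the state and the registers. A device *resolves* the exponent $\alpha\ge0$ if the probability that its answer at time $n$ differs from the sign of $p-\frac12$ tends to $0$, uniformly over all sources with $|p-\frac12|\ge n^{-\alpha}$. Let $\alpha_k$ and $\alpha_k^*$ be the suprema of the exponents resolved by $k$-acceptors and by $k$-schemes, respectively. With unrestricted memory the supremum would be $\frac12$.

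THEOREM 1. *For every $k\ge0$,*
$$\alpha_k\ \le\ \alpha_k^*\ \le\ \tfrac12\bigl(1-3^{-k-1}\bigr)\ \le\ \alpha_{k+3}.$$
*In particular, $\frac16\le 3^k(\frac12-\alpha_k)\le\frac92$ for $k\ge3$.*

The first inequality is clear. We next prove the last one.

Replacing $v_t$ by $H(v_t)$ almost surely changes no comparison. In all constructions of acceptors we therefore assume that the values are uniform on $(0,1)$, and we identify an empty register with $0$. Steps which only rearrange registers discard the observation they read.

A *toss* is a subroutine of an acceptor which reads new observations, stops almost surely, and returns $\pm1$. Successive calls are independent and identically distributed. The *bias* of a toss is its mean, and its *cost* is the expected number of observations read. The following lemma carries out a noisy version of Wald's sequential test **[Wa]** in one register.

LEMMA 2. *Suppose that a register holds a fixed value $r$. Let $d\ge1$ be an integer and $\eta=r^d$. From a toss of bias $\delta$ and cost $t$ one can construct two tosses, each of cost at most*
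$$128\,\eta^{-2}\bigl(t+3(d+1)/\eta\bigr)+5,$$
*with the following properties for $\delta>0$:*

(a) *the first has a bias $\delta'>0$ with $1/\delta'\le 8\eta/\delta+4$;*

(b) *the second returns $-1$ with probability at most $8\eta/\delta$.*

*For $\delta<0$ the same holds with the signs reversed. The construction does not depend on $r$ or $\delta$. It uses one further register $x$, and an auxiliary register $y$ which is free during the calls of the given toss.*

PROOF. We run a random walk $W$ on $\mathbb R$, starting at $0$, until it leaves $[-1,1)$. The fractional part of $W$ is held in $x$, and its integer part in the state.

One step is made as follows. Call the given toss, with result $s$. Then draw new values one after another. Keep in $y$ that drawn value which is reached first from $x$ on the circle $\mathbb R/\mathbb Z$ in the direction $s$. This requires only comparisons. After each drawing read $d$ further values, and count a success if all of them are below $r$. Stop drawing at the third success. Increase the integer part by $1$ if $s=1$ and $y<x$, and decrease it by $1$ if $s=-1$ and $y>x$. Finally copy $y$ into $x$.

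This step adds $s\xi$ to $W$. Here $\xi$ is the minimum of $G$ uniform variables, and $G$ is a sum of three independent geometric variables of mean $1/\eta$. The variable $\xi$ is independent of $s$ and of the earlier steps. For $0<h<1$,
$$P(\xi>h)=\Bigl(\frac{\eta(1-h)}{\eta+h-\eta h}\Bigr)^3\le\Bigl(\frac{\eta}{\eta+h}\Bigr)^3 .$$
By integration and by Jensen's inequality,
$$\sigma^2=_{\rm def}E\xi^2\le\eta^2,\qquad \mu=_{\rm def}E\xi=E\frac1{G+1}\ge\frac\eta4 .$$

By symmetry let $\delta\ge0$. The number $\tau$ of steps has finite mean, and $1\le|W_\tau|\le2$. Optional stopping gives
$$EW_\tau=\delta\mu\,E\tau,\qquad EW_\tau^2=E\sum_{i<\tau}\bigl(\sigma^2+2\delta\mu W_i\bigr).$$
Since $|W_i|\le1$ for $i<\tau$, it follows that
$$\delta\mu\,E\tau\le2,\qquad \sigma^2E\tau\le8,\qquad(\sigma^2+2\delta\mu)\,E\tau\ge1 .$$
In particular $E\tau\le8/\mu^2\le128\,\eta^{-2}$. One step costs $t+3(d+1)/\eta$, so Wald's identity bounds the cost of the walk as required.

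For (a), choose $I$ uniformly from $\{-2,-1,0,1\}$ by comparing two pairs of new values. Read a fifth value $V$, and return $+1$ exactly when $I+V<W_\tau$. Given $W_\tau$, the mean of the result is $W_\tau/2$. Hence
$$\delta'=\tfrac12\,\delta\mu\,E\tau\ge\frac{\delta\mu}{2\sigma^2+4\delta\mu},$$
which implies (a).

For (b), return the sign of $W_\tau$. If it is negative, then $W_\tau-\delta\mu\tau\le-1$. The second moment of this stopped martingale is at most $\sigma^2E\tau\le2\sigma^2/(\delta\mu)\le8\eta/\delta$. ∎

The lemma explains the number $3$. For a toss of cost $t$ one can afford $\eta=1/t$. One register then multiplies a small bias by about $t$, at a total cost of about $t^3$.

PROOF OF THE LAST INEQUALITY OF THEOREM 1. Put $\ell=k+1$, fix an integer $A\ge2$, and let
$$J=A\,3^\ell+1,\qquad D=\tfrac12A\,(3^\ell-1).$$
Constants $C$ in this proof depend only on $\ell$ and $A$.

Suppose first that $r$ is fixed, and let $\eta_j=r^{A3^{j-1}}$ for $1\le j\le\ell$. Start with the toss which returns $2a-1$ for the next label $a$. Its bias is $\delta=2p-1$. Apply Lemma 2(a) successively with $\eta_1,\dots,\eta_{\ell-1}$, and then Lemma 2(b) with $\eta_\ell$. We call the resulting toss the *test*. It uses the register for $r$, one register for each of the $\ell$ levels, and a common auxiliary register. These are $k+3$ registers.

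By induction the cost at level $j$ is at most $Cr^{-A3^j}$. Also $\eta_1\cdots\eta_\ell=r^D$ and $\eta_\ell\le r$. Iterating (a) and then using (b), we obtain for the test
$$\text{cost}\le Cr^{1-J},\qquad P(\text{wrong sign})\le C\bigl(r^D/|\delta|+r\bigr).\tag{1}$$

It remains to let $r$ decrease at the right speed without a clock. We reserve the odd-numbered observations for this. The first value becomes $r$. The others are read in blocks of $J$. Whenever all values of a block are below $r$, the last of them becomes the new $r$, and a new *epoch* begins. (The lengthening pauses between records are used in a similar way in **[BrKrKrRe]**.)

In the $i$th epoch $r=r_i$ is a product of $i$ independent uniform variables. Given $r_i$, the number of blocks in this epoch is geometric with mean $r_i^{-J}$. With probability at least $1-2i^{-2}$ it is within a factor $i^2$ of this mean. Let $L_i$ be the length of the epoch. The strong law of large numbers and the Borel–Cantelli lemma give, almost surely,
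$$r_i=e^{-i+o(i)},\qquad L_i=e^{Ji+o(i)}.\tag{2}$$

In each epoch the acceptor starts the test once, from the beginning, on the even-numbered observations. If the test ends within the epoch, its result is the answer throughout the next epoch. Otherwise that answer is $+1$.

Condition on the odd-numbered observations. By (1), (2) and Markov's inequality, the test of epoch $i$ is unfinished or wrong with probability at most
$$e^{-i+o(i)}+e^{-Di+o(i)}/|\delta| .\tag{3}$$
The terms $o(i)$ depend only on the odd-numbered values, whose distribution is the same for all sources.

If time $n$ lies in epoch $i+1$, then $n\le e^{Ji+o(i)}$. For $\alpha<D/J$ the bound (3) therefore tends to $0$, uniformly over $|\delta|\ge n^{-\alpha}$. By bounded convergence the acceptor resolves $\alpha$. Finally, $D/J\to\frac12(1-3^{-\ell})$ as $A\to\infty$. ∎

For fixed $\delta\ne0$ the bounds (3) are summable. Taking $k=0$ and distinguishing the states with answer $+1$, we get

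COROLLARY 3. *There is a $3$-regular $G_\delta$ set which has probability $0$ for every source with $p<\frac12$, and probability $1$ for every source with $p>\frac12$.*

We turn to the middle inequality of Theorem 1. Let $E_p$ refer to the source whose values are uniform and independent of its labels.

THEOREM 4. *For every $k$-scheme there is a constant $C$ with the following property. If $f$ is a measurable function of the state and the registers at time $n$, with $|f|\le1$, and if $p,p'\in[\frac14,\frac34]$, then*
$$|E_pf-E_{p'}f|\le C\,n^{(1-3^{-k-1})/2}\,|p-p'| .$$

Take for $f$ the answer, and put $p,p'=\frac12\pm n^{-\alpha}$. If the scheme resolves $\alpha>0$, the left side tends to $2$. Thus Theorem 4 completes the proof of Theorem 1.

Braverman, Garg and Zamir **[BrGaZa]** showed that $n^{-1/3}$ is the bias below which the coin problem requires polynomially many states. We need a martingale bound of the same kind, which we can apply to a part of the states at a time.

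LEMMA 5. *Let $M_0,\dots,M_T$ be a finite Markov chain, not necessarily homogeneous, with $M_0$ constant. Let $g_t=g_t(M_t)$ be a martingale, and put $\Delta_t=g_{t+1}-g_t$ and $V=E(g_T-g_0)^2$. If each $S_t$ is a set of at most $w$ states, then*
$$\sum_{t<T}E\bigl(|\Delta_t|\,;\,M_t\in S_t\bigr)\le3\,(Tw)^{1/3}\sqrt V .$$

PROOF. Put $\pi_t(m)=P(M_t=m)$ and $d_t(m)=E(|\Delta_t|\mid M_t=m)$. Take an independent copy of the chain, marked by primes. Then $|g_t-g_t'|$ is a submartingale which starts at $0$ and ends with mean at most $\sqrt{2V}$. On the event $M_t=M_t'=m$ it vanishes, so its increment is $|\Delta_t-\Delta_t'|$. By Jensen's inequality the conditional mean of this increment is at least $d_t(m)$. Hence
$$\sum_t\sum_m\pi_t(m)^2\,d_t(m)\le\sqrt{2V}.$$

The states with $\pi_t(m)\ge\theta$ therefore contribute at most $\sqrt{2V}/\theta$ to the sum in the lemma. The other states of $S_t$ have total probability at most $w\theta$. Since $\sum_tE\Delta_t^2=V$, the Cauchy–Schwarz inequality bounds their contribution by $\sqrt{Tw\theta V}$. Choose $\theta=(Tw)^{-1/3}$. ∎

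PROOF OF THEOREM 4. Fix all the values $v_1,\dots,v_n$. We prove a bound which does not depend on them, so that it can be integrated afterwards. Constants depend only on $k$ and the number of states.

The memory $M_t$ at time $t$ is now described by the state and by the arrival times and labels of the stored observations. It is a finite Markov chain driven by the labels. The martingale $g_t=E_p(f\mid a_1,\dots,a_t)$ is a function of $M_t$, and its increments satisfy $\sum_tE_p\Delta_t^2\le1$. Moreover,
$$\Bigl|\frac d{dp}E_pf\Bigr|=\frac1{p(1-p)}\,\Bigl|\sum_{t<n}E_p\bigl[\Delta_t\,(a_{t+1}-p)\bigr]\Bigr|\le4\sum_{t<n}E_p|\Delta_t| .\tag{4}$$

Put $B=n^{3^{-k}}$ and $T_j=\lceil B^{3^{j-1}}\rceil$ for $1\le j\le k+1$, so that $T_{k+1}=n$. An observation which arrived at time $i$ has *age* $t-i$ at time $t$. An empty register has age $\infty$. Let $b_1\le\dots\le b_k$ be the ages in $M_t$, and let $b_{k+1}=\infty$. The *type* of $M_t$ is the least $j\in\{0,\dots,k\}$ with $b_{j+1}\ge T_{j+1}$. We estimate the last sum in (4) separately for each type.

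Fix $j$, and cut $\{0,\dots,n-1\}$ into intervals of length $T=T_{j+1}$, the last of which may be shorter. There are at most $2n/T$ intervals. Let $t$ lie in the interval which begins at $t_0$, and let $M_t$ have type $j$. Then $b_i<T_i$ for $i\le j$. Every other stored observation has age at least $T$. It arrived before $t_0$, and so it was already stored in $M_{t_0}$.

Consequently, given $M_{t_0}$, the number of possible $M_t$ of type $j$ is at most
$$w=C\,T_1\cdots T_j\le C'B^{(3^j-1)/2}.$$
Indeed, once the $j$ smallest ages are chosen, each register holds one of these $j$ observations, one of the $k$ observations of $M_{t_0}$, or nothing. The state and the labels contribute a constant factor.

Apply Lemma 5 to each interval, conditionally on $M_{t_0}$. The expectations of the conditional variances $V$ add up to at most $1$. By the Cauchy–Schwarz inequality,
$$\sum_{t<n}E_p\bigl(|\Delta_t|\,;\,M_t\text{ has type }j\bigr)\le3\,(Tw)^{1/3}\sqrt{2n/T}\le C''\sqrt n\;B^{(3^j-1)/6}\,B^{-3^j/6}=C''\sqrt n\;B^{-1/6}.$$
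Now $\sqrt n\,B^{-1/6}=n^{(1-3^{-k-1})/2}$. Sum over the $k+1$ types, insert the result in (4), and integrate from $p$ to $p'$. ∎

We come to (II), where labels play no role. A device *locates the median with exponent $\alpha$* if the value $y_n$ held in a designated register at time $n$ satisfies $|H(y_n)-\frac12|\le n^{-\alpha}$ with probability tending to $1$, uniformly over all sources.

THEOREM 6. *Let $k\ge0$ and $\beta=\frac12(1-3^{-k-1})$. For every $\alpha<\beta$ some $(k+7)$-acceptor locates the median with exponent $\alpha$. For $\alpha>\beta$ no $k$-scheme does so.*

PROOF. For the second assertion, take the source of Theorem 4 and give the scheme the values $(a_t+v_t)/2$. Their distribution function satisfies $H(\frac12)=1-p$. For $p=\frac12\pm2n^{-\alpha}$, an accurate $y_n$ makes the sign of $y_n-\frac12$ equal to that of $p-\frac12$. This contradicts Theorem 4.

For the first assertion we use the epochs and the test constructed above, with four further registers. Two of them bound an interval, which is $(0,1)$ at the start of each epoch. The state records which endpoints have not yet been set. The acceptor waits for a value $c$ in the interval and stores it in the third register. It then applies the test to the toss "is the next value greater than $c$?", whose bias is $1-2c$. If the result is $+1$, then $c$ becomes the left endpoint, and otherwise the right endpoint. This is repeated until the epoch ends. The last $c$ is then copied into the fourth register, which is the designated one.

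Put $\gamma=r^{D-1}$, and consider the repetitions up to the moment when the interval has length at most $\gamma$. Each repetition multiplies the length by at most $\frac34$ with probability at least $\frac12$, whatever the result of the test. Their expected number is therefore $O(1+\log(1/r))$.

By (1), each repetition costs at most $1/\gamma+Cr^{1-J}=O(r^{1-J})$, and a test with $|1-2c|\ge\gamma$ is wrong with probability $O(r)$. Condition on the odd-numbered observations and use (2). With probability at least $1-e^{-i+o(i)}$, all these repetitions are completed within epoch $i$ and no such test is wrong.

In that case the left endpoint is below $\frac12+\frac\gamma2$ and the right endpoint is above $\frac12-\frac\gamma2$. The whole interval is then within $2\gamma$ of $\frac12$, and so is the last $c$. For $n$ in epoch $i+1$ we have $\gamma\le n^{-(D-1)/J+o(1)}$. Apply bounded convergence as before, and let $A\to\infty$. ∎

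It remains to establish (III). The *rank sequence* $\rho$ of a source has the terms $(a_t,\ \mathrm{card}\{i\le t:v_i\le v_t\})$. Its initial word $\rho|m$ describes the labels and the order of the first $m$ observations. There are $2^mm!$ possible words of length $m$. A *recursive inference operator* is a total recursive function $F$ from such words to natural numbers, which are interpreted as hypotheses. An acceptor produces hypotheses in unary notation, by means of states which print a stroke or a separator.

THEOREM 7. *From every recursive inference operator $F$ one can construct a $6$-acceptor with the following property. For every source there is a random sequence $\rho^*$, distributed as $\rho$, such that almost surely the sequence of hypotheses of the acceptor and the sequence $F(\rho^*|1),F(\rho^*|2),\dots$ coincide after finite initial segments have been deleted from both.*

Thus the acceptor has the same probability of success as $F$ under every criterion which depends only on the source and on the tail of the sequence of hypotheses. This covers the identification of properties of the source in the senses GN and $GN^\infty$ mentioned in **[Li]**. For example, let $F$ name the first rational number, in a fixed enumeration, which is within $m^{-1/3}$ of the frequency of the label $1$. The resulting acceptor almost surely identifies every rational $p$ in the limit. The theorem does not assert that $\rho^*=\rho$, and it gives no bound on the time needed.

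For the proof we consider nonterminating *programs* with finitely many counters. An instruction may increase a counter, test a counter for zero and otherwise decrease it, or perform a step of an acceptor. The next lemma simulates such programs with summable error probabilities, an idea used for other random systems in **[SoCoWiBr]**.

LEMMA 8. *Every program can be run by an acceptor with four additional registers and no counters in such a way that, for every source, the following holds almost surely. From some moment on, the executed instructions form a correct computation of the program, starting from some instruction and some contents of the counters.*

PROOF. It suffices to treat two counters. Following **[Mi]**, keep the given counters as exponents of distinct primes in the first counter. Each instruction is then simulated by finitely many loops, each of which runs a counter down to zero. Begin each such simulation by emptying the second counter and replacing a $0$ in the first by $1$. From any configuration, the simulation in progress terminates, and all later ones are correct.

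The *level* of a value $v$ is $-\log(1-v)$. To *raise* a register means to wait for a value greater than its content and to store this value. This adds to the level an exponential variable of mean $1$, independent of the past.

To *double* a register $x$, empty an auxiliary register $z$, and repeat "raise $x$ once and raise $z$ twice" until $z>x$. Let $L$ be the initial level of $x$. By Kolmogorov's inequality, with probability at least $1-6L^{-1/2}$ the levels gained by $x$ and $z$ in $i$ repetitions are within $L^{3/4}$ of $i$ and $2i$, for all $i\le2L$. In this case we call the doubling *good*. For large $L$, a good doubling ends after $L+O(L^{3/4})$ repetitions. It then increases the binary logarithm $\lambda(x)$ of the level by $1+O(L^{-1/4})$. The deviation of this increase from $1$ is the *error* of the doubling.

Besides $z$ we use registers $x_0,x_1,x_2$, initially filled with new values. Counter $i$ is represented by half of $d_i=\lambda(x_i)-\lambda(x_0)$. Up to errors, doubling $x_i$ adds $1$ to $d_i$, and doubling both $x_0$ and $x_{3-i}$ subtracts $1$ from $d_i$. Neither operation changes $d_{3-i}$, again up to errors.

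Before every instruction, double all three registers. To increase counter $i$, add $1$ to $d_i$ twice. To test it, subtract $1$. If now $x_i<x_0$, copy $x_0$ into $x_i$ and report zero. Otherwise subtract $1$ again and report nonzero.

The three levels never decrease, and they tend to infinity almost surely. Once a level exceeds a large $L$, the probability that some later doubling of this register is not good is at most $\sum_{j\ge0}6((3/2)^jL)^{-1/2}$. This bound tends to $0$ as $L\to\infty$. Hence almost surely all but finitely many doublings are good, and the errors are absolutely summable. Choose an instruction after which the absolute errors add up to less than $\frac12$.

Suppose that counter $i$ is reported zero at some later moment. Then $d_i=0$ at that moment. By induction, $d_i$ remains within $\frac12$ of twice the content of a true counter started there at $0$, and all further reports are correct.

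If no such moment exists, then $d_i\ge0$ at every later comparison. The number of increases minus the number of decreases is then bounded below. All reports are therefore correct for a sufficiently large initial content. ∎

PROOF OF THEOREM 7. The first value $U$ is kept in one register forever. Order the words of length $m$ lexicographically, and put $c(w)=P(\rho|m\le w)$. Let $\rho^*|m$ be the least $w$ with $U<c(w)$. These words extend one another. Since $U$ is uniform, they define a sequence $\rho^*$ distributed as $\rho$.

We describe a program, using one more register, which finds these words without knowing the source. It works in rounds. Each round begins by increasing a counter $m$ and initializing all other counters. Put
$$K=2^mm!,\qquad\varepsilon=2^{-m}/K,\qquad\eta=\varepsilon/(4m^2),\qquad S=\eta^{-3}.$$

The *mark* of a stored value is the fraction of the next $S$ values which lie below it. By Chebyshev's inequality, the mark differs from the value by $\eta$ or more with probability at most $\eta/4$.

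In a *trial* the program does the following $m$ times: it stores the next value, notes its label, and computes its mark. It then forms a word from the labels and the order of the marks, breaking ties by position. This is the true word of the $m$ observations, unless a mark is inaccurate or two of the values are within $2\eta$ of each other. The probability of this exception is at most $2m^2\eta$.

The program makes $S$ trials. Let $\hat c(w)$ be the fraction of them which give a word $\le w$. It also computes a mark $\hat U$ of $U$. By Chebyshev's inequality again, outside an event of probability at most $(K+1)\eta/4\le2^{-m}$ we have
$$|\hat c(w)-c(w)|+|\hat U-U|\le\varepsilon\quad\text{for all }w.\tag{5}$$
The program takes the least $w$ with $\hat U<\hat c(w)$, or the last word if there is none, and prints $F(w)$.

If (5) holds and $U$ is farther than $\varepsilon$ from all numbers $c(w)$, then the chosen word is $\rho^*|m$. So round $m$ prints $F(\rho^*|m)$ except with probability at most $3\cdot2^{-m}$.

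We can write the program so that it reaches the start of a round from every configuration. Apart from the evaluation of $F$, a round consists of primitive recursive operations and bounded repetitions. These are programmed by loops which run their own counters down to zero. To evaluate $F$, let every number code a word $w$, and test for increasing $t$ whether the computation of $F(w)$ ends within $t$ steps. Since $F$ is total, this search ends for all initial contents of $w$ and $t$.

Now apply Lemma 8, which brings the number of registers to six. Almost surely the acceptor eventually executes correct rounds $m_0,m_0+1,\dots$. Whether an observation goes to the program or to the simulation of the counters is decided before it is read. Hence the observations which the program receives after $U$ are independent, have the distribution of the source, and are independent of $U$.

For fixed $m_0$ and $t_0$, consider the correct computation which starts round $m_0$ at the $t_0$th of these observations. By the Borel–Cantelli lemma, it almost surely prints $F(\rho^*|m)$ in all but finitely many rounds $m$. There are only countably many pairs $(m_0,t_0)$, and the theorem follows. ∎

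Every recursive $G_\delta$ set has the form $\{\rho:F(\rho|m)=1\text{ infinitely often}\}$, with a total recursive $F$ taking the values $0$ and $1$. Distinguishing the states which print a stroke, we obtain

COROLLARY 9. *For every recursive $G_\delta$ set of rank sequences one can construct a $6$-regular $G_\delta$ set which has the same probability under every source.*

In particular this applies to the recursive null sets of **[Li]**, regarded as conditions on the labels. As tests of hypotheses about a source, regular and recursive $G_\delta$ sets thus have the same power functions once six observations may be remembered.

Theorem 1 leaves a gap of three registers, and we do not know the exact values of $\alpha_k$ for $k\ge1$. Our constructions use both the independence of the observations and the continuity of $H$. It remains to investigate dependent sources, and sources with infinitely many discrete values.
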